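\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ov}{\overline}

\title{\bf Unbiased and fully efficient closed-form estimators for an exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an exponential family of gamma type, we give an estimator of the shape parameter that uses only arithmetic, square roots and logarithms, is exactly unbiased for every sample size $n\geqslant4$, and has variance equal to the Cram\'er--Rao bound up to $O(n^{-2})$. Its formula contains double sums, and we prove that single sums are not enough. In any exponential family, a finite system of closed-form estimating equations made of single sums can be efficient only if the maximum likelihood estimator itself locally solves such a system. This fails for the gamma, beta and Dirichlet distributions. Double sums suffice in every smooth exponential family with light tails.
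\end{abstract}

\noindent{\small{\bf Keywords.} Exponential family $\cdot$ Closed-form estimator $\cdot$ Unbiasedness $\cdot$ Cram\'er--Rao bound $\cdot$ H\"older's theorem.}\\
{\small{\bf Mathematics Subject Classification (2010).} MSC 62F10 $\cdot$ MSC 62F12 $\cdot$ MSC 33B15.}

\section{Introduction}

Maximum likelihood (ML) sets the standard of accuracy in regular parametric models. When the likelihood equations cannot be solved explicitly, a closed-form estimator is usually obtained at the price of some efficiency and some bias. The basic question about such estimators is whether this price must be paid. The usual test case is the gamma distribution, whose likelihood equations contain the digamma function $\psi^{(0)}=\Gamma'/\Gamma$.

This work answers the question for the family studied by \cite{VNS}, with density
\begin{align}\label{pdf}
f(x;\mu,\sigma)={(\mu\sigma)^\mu\over\Gamma(\mu)}\,|T_1'(x)|\,T_1(x)^{\mu-1}\exp\{-\mu\sigma T_1(x)\},\quad x>0,\ \mu,\sigma>0.
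\end{align}
The generator $T_1$ is a known, continuously differentiable bijection of $(0,\infty)$. Table \ref{tab} lists a few members.

\begin{table}[ht]
\centering
\caption{Some members of the family \eqref{pdf}.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\hline
Distribution & $\mu$ & $\sigma$ & $T_1(x)$\\ \hline
Gamma & $\alpha$ & $1/(\alpha\beta)$ & $x$\\
Nakagami & $m$ & $1/\Omega$ & $x^2$\\
Scaled inverse chi-squared & $\nu/2$ & $\tau^2$ & $1/x$\\
Log-generalized gamma of \cite{VNS}, $\delta=1$ & $\alpha$ & $1/(\alpha\beta)$ & $\exp(x)-1$\\ \hline
\end{tabular}
\end{table}

Earlier estimators each lack one of the desired properties. \cite{YC} obtained an elementary estimator of the gamma shape from the likelihood equations of a power transformation; it appears also in \cite{WCB}. Related estimators were given by \cite{TIK} for the beta distribution and by \cite{VNS} for \eqref{pdf}. They are not fully efficient, and the corrections of \cite{LRR} and \cite{VNS} reduce the bias without removing it. \cite{TZ} give approximations that match the ML estimator when the shape grows with $n$. At a fixed shape, efficiency is reached by a Newton step, which uses $\psi^{(0)}$, or by the two-step estimator of \cite{Ebner}, which also uses incomplete gamma and hypergeometric functions. \cite{Papadatos} proved that unbiased estimators of the shape exist exactly when $n\geqslant4$, and expressed the best one through an infinite series with recursively defined coefficients. For general models, \cite{NY} characterize when score matching is efficient, and \cite{Uehara} reach efficiency without the normalizing constant by plugging in a kernel density estimate with shrinking bandwidth.

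We prove three results.
\begin{enumerate}
\item For \eqref{pdf} there is an elementary estimator $\widehat\mu^*$, with no pilot estimate and no tuning constant, such that for all $\mu,\sigma>0$
\[
\E(\widehat\mu^*)=\mu\quad(n\geqslant4),\qquad
{\rm Var}(\widehat\mu^*)={1\over nI(\mu)}+O(n^{-2}),
\]
where $I(\mu)=\psi^{(1)}(\mu)-1/\mu$ is the Fisher information and $\psi^{(1)}$ is the trigamma function (Theorems \ref{thm-unb} and \ref{thm-eff}). It is built from double sums over the sample.
\item Under the usual regularity conditions, no estimator defined by finitely many elementary equations made of single sums is efficient for $\mu$ on a parameter set of positive measure. This follows from a characterization valid in every exponential family (Theorem \ref{thm-single} and Corollary \ref{cor-single}).
\item Every smooth exponential family with light tails has an efficient closed-form estimator built from sums over pairs of observations (Theorem \ref{thm-pair}).
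\end{enumerate}

Section \ref{sec2} collects the properties of \eqref{pdf} behind the construction. Section \ref{sec3} defines the estimators and proves unbiasedness, and Section \ref{sec4} proves efficiency. Sections \ref{sec5} and \ref{sec6} treat single and double sums in general exponential families. Two auxiliary lemmas are proved in the Appendix.

\section{Some properties of the exponential family}\label{sec2}

Put $\lambda=\mu\sigma$. If $Y$ has density \eqref{pdf}, then $Z=T_1(Y)$ is gamma distributed with shape $\mu$ and rate $\lambda$. Let $Z_1,Z_2,\ldots$ be independent copies of $Z$.

\subsection{Stochastic representation}

For $b=(z_1,z_2,z_3,z_4)\in(0,\infty)^4$, define
\begin{align}\label{RWD}
R={|z_1-z_2|\over z_1+z_2},\qquad W=R\,|z_3-z_4|,\qquad D={(\sqrt{z_3}-\sqrt{z_4})^2\over R^2}.
\end{align}
Let $U$ be exponential with rate $\lambda$, and let $V$ be independent of $U$ with density $\mu v^{\mu-1}$ on $(0,1)$.

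\begin{proposition}\label{prop-rep}
Let $b=(Z_1,\ldots,Z_4)$ and $c=\E(W)\in(0,\infty)$. For every Borel function $\phi\geqslant0$,
\[
\E[W\phi(D)]=c\,\E\left[\phi\left({U\over1-V}\right)\right].
\]
\end{proposition}
\begin{proof}
Off the diagonal, the map $(z_1,z_2)\mapsto(s,p)=(z_1+z_2,z_1z_2)$ is two-to-one onto $\{s>2\sqrt p>0\}$, with Jacobian $|z_1-z_2|$. It therefore carries the law of a pair, weighted by $|z_1-z_2|$, to a multiple of $p^{\mu-1}e^{-\lambda s}\,\dd s\,\dd p$. In the variables $u=s-2\sqrt p=(\sqrt{z_1}-\sqrt{z_2})^2$ and $p$, this measure is the product
\[
e^{-\lambda u}\dd u\cdot p^{\mu-1}e^{-2\lambda\sqrt p}\dd p .
\]
If we divide it by $s$ and use instead $v=4p/s^2=1-R^2$ and $s$, we get a multiple of
\[
v^{\mu-1}\dd v\cdot s^{2\mu-1}e^{-\lambda s}\dd s .
\]
Apply the first factorization to $(Z_3,Z_4)$ and the second to $(Z_1,Z_2)$.
\end{proof}

\subsection{Likelihood equations}

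Enlarge the model by assuming that $Z\exp\{\varepsilon g(Z)\}$ is gamma distributed. The score for $\varepsilon$ at $\varepsilon=0$ is
\[
\mathcal Ag(z)=zg'(z)+(\mu-\lambda z)g(z).
\]
\cite{YC} use $g=\log$, and \cite{VNS} use $g(T_1(y))=y\log(y)T_1'(y)/T_1(y)$. If $zg'(z)$ is continuous and bounded, integration by parts gives
\begin{align}\label{stein}
\E[\phi(Z)\mathcal Ag(Z)]=-\E[Z\phi'(Z)g(Z)]\quad\text{for }\phi(z)=1,\ z,\ \log z .
\end{align}
We use the functions
\[
g_\delta(z)=\log{z\over z+\delta}\quad(\delta>0),\qquad G(z)=\E\big[g_{U/(1-V)}(z)\big].
\]
Since $zg_\delta'(z)=\delta/(z+\delta)\in(0,1)$, we may differentiate $G$ under the expectation, and \eqref{stein} applies to $g_\delta$ and to $G$. A function $g$ is optimal when $\mathcal Ag$ is a score of the original model \citep{Ebner}. The next result shows that the mixture $G$ is optimal.

\begin{proposition}\label{prop-G}
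We have $\mathcal AG(z)=\mu[\log(\lambda z)-\psi^{(0)}(\mu)]$. Consequently,
\[
\E[G(Z)]=-\mu\psi^{(1)}(\mu),\qquad \E[ZG(Z)]=-1/\sigma .
\]
\end{proposition}
\begin{proof}
For the first identity we may take $\lambda=1$, by scaling. Let
\[
\varphi(t)=\E[\log(1+U/t)]=e^t\int_t^\infty {e^{-u}\over u}\,\dd u .
\]
Then $\varphi'(t)=\varphi(t)-1/t$, and $\varphi(t)=-\log t-\gamma+o(1)$ as $t\to0$, where $\gamma$ is Euler's constant. As $G(z)=-\mu\int_0^1v^{\mu-1}\varphi(z(1-v))\,\dd v$, we obtain
\begin{align*}
-{\mathcal AG(z)\over\mu}
&=\int_0^1v^{\mu-1}\big[(\mu-zv)\varphi(z(1-v))-1\big]\dd v\\
&=\int_0^1\left\{{\dd\over\dd v}\big[v^\mu\varphi(z(1-v))\big]-{v^{\mu-1}\over1-v}\right\}\dd v .
\end{align*}
The last integral, restricted to $(0,1-\varepsilon)$, equals
\[
-\log(z\varepsilon)-\gamma+\log\varepsilon+\int_0^{1-\varepsilon}{1-v^{\mu-1}\over1-v}\,\dd v+o(1).
\]
By Gauss's integral for $\psi^{(0)}(\mu)+\gamma$, this tends to $\psi^{(0)}(\mu)-\log z$. The two expectations follow from \eqref{stein}, since ${\rm Var}(\log Z)=\psi^{(1)}(\mu)$ and ${\rm Cov}(Z,\log Z)=1/\lambda$.
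\end{proof}

\subsection{Moments}

Let $k(z,b)=Wg_D(z)$, with $k=0$ when $W=0$. This function is continuous, because $R\log R\to0$ as $R\to0$. Where $W>0$, the derivatives $k_l=z_l\,\partial k/\partial z_l$ are
\begin{align}\label{kl}
\begin{split}
k_1=-k_2&={2z_1z_2W\over z_1^2-z_2^2}\left[g_D(z)+{2D\over z+D}\right],\\
k_3&={W\over z_3-z_4}\left[z_3\,g_D(z)-(z_3+\sqrt{z_3z_4})\,{D\over z+D}\right],
\end{split}
\end{align}
and $k_4$ is $k_3$ with $z_3$ and $z_4$ exchanged. Call a positive random variable $\xi$ \emph{moderate} if $\E(\xi^\varepsilon+\xi^{-\varepsilon})<\infty$ for some $\varepsilon>0$. Sums, products and real powers of moderate variables are moderate, and their logarithms have moments of all orders.

\begin{proposition}\label{prop-mom}
Let $b=(Z_1,\ldots,Z_4)$. The variables $Z_1$, $|Z_1-Z_2|$, $W$ and $D$ are moderate. For every $i$, the variables $W$, $k(Z_i,b)$ and $k_l(Z_i,b)$ have moments of all orders.
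\end{proposition}
\begin{proof}
Gamma variables are moderate. So is $R$, since $1-R^2\sim{\rm Beta}(\mu,1/2)$ by the proof of Proposition \ref{prop-rep}. The first claim now follows from $|Z_1-Z_2|=R(Z_1+Z_2)$ and $|\sqrt{Z_3}-\sqrt{Z_4}|=|Z_3-Z_4|/(\sqrt{Z_3}+\sqrt{Z_4})$. Hence $g_D(Z_i)$ has all moments. By \eqref{RWD} and \eqref{kl}, each of $W$, $|k|$ and $|k_l|$ is at most $(z_3+z_4)(2+|g_D(z)|)$.
\end{proof}

\section{The new estimators}\label{sec3}

Let $Y_1,\ldots,Y_n$, $n\geqslant4$, be a random sample from \eqref{pdf}, and put $Z_i=T_1(Y_i)$. Indices are read modulo $n$, and a bar denotes an average over the sample. Let $W_j,D_j$ be the values of \eqref{RWD} at $B_j=(Z_j,\ldots,Z_{j+3})$, and set
\[
L_i={1\over n}\sum_{j=1}^nW_j\log{Z_i\over Z_i+D_j},\qquad
M_i={1\over n}\sum_{j=1}^n{W_jD_j\over Z_i+D_j},\qquad
C=\ov{ZL}-\ov Z\,\ov L .
\]
By Proposition \ref{prop-rep}, $L_i$ estimates $c\,G(Z_i)$, although it involves neither $\mu$ nor $\sigma$. Adding the likelihood equations $\sum_i\mathcal Ag_{D_j}(Z_i)=0$ with weights $W_j$ gives $\ov M+\mu\ov L-\mu\sigma\ov{ZL}=0$. Together with the likelihood equation for $\sigma$, this yields
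\begin{align}\label{est}
\widehat\sigma={1\over\ov Z},\qquad \widehat\mu={\ov Z\ \ov M\over\ov{ZL}-\ov Z\,\ov L}.
\end{align}
The estimator of \cite{YC} has the same form, with $L_i=\log Z_i$ and $M_i=1$. Since $k$ is nondecreasing in $z$, every term of
\begin{align}\label{Cpos}
C={1\over n^2}\sum_{i<h}(Z_i-Z_h)(L_i-L_h)
={1\over n^3}\sum_{j}\sum_{i<h}(Z_i-Z_h)[k(Z_i,B_j)-k(Z_h,B_j)]
\end{align}
is nonnegative, and $C>0$ as soon as some $W_j>0$. Thus $0<\widehat\mu<\infty$ with probability 1.

To remove the bias, put $K_{ih}=\sum_{l=1}^4k_l(Z_h,B_{i+1-l})$, with $k_l$ as in \eqref{kl}, and
\begin{align*}
P_i&=Z_iM_i-\ov ZK_{ii}+{1\over n}\sum_{h=1}^nZ_hK_{ih},\\
Q_i&=Z_i(L_i-\ov L)+(Z_i-\ov Z)M_i+{1\over n}\sum_{h=1}^n(Z_h-\ov Z)K_{ih}.
\end{align*}
The corrected estimator is
\begin{align}\label{est-star}
\widehat\mu^*=\widehat\mu-{1\over n^2}\sum_{i=1}^n\left[{P_i\over C}+{(\ov ZL_i-\ov{ZL})\,Q_i\over C^2}\right].
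\end{align}
The correction makes $\widehat\mu^*$ the divergence of a vector field on the sample space. This device goes back to the identity of \cite{Hudson} and to the formula of \cite{Rugh} for the inverse temperature.

\begin{theorem}\label{thm-unb}
For all $n\geqslant4$ and $\mu,\sigma>0$, we have $\E|\widehat\mu^*|<\infty$ and $\E(\widehat\mu^*)=\mu$.
\end{theorem}
\begin{proof}
Let $\partial_i=Z_i\,\partial/\partial Z_i$ and $F_i=(\ov ZL_i-\ov{ZL})/(nC)$. Then
\begin{align}\label{sumF}
\sum_iF_i=-1,\qquad\sum_iZ_iF_i=0 .
\end{align}
The observation $Z_i$ is the $l$th entry of $B_{i+1-l}$. In the absence of ties, therefore, $\partial_iL_h=M_i\mathbf 1_{\{h=i\}}+K_{ih}/n$. As $\partial_i\ov Z=Z_i/n$, the product rule gives
\[
\partial_i(\ov ZL_i-\ov{ZL})=\ov ZM_i-P_i/n,\qquad\partial_iC=Q_i/n .
\]
Hence $\widehat\mu^*=\sum_i\partial_iF_i$ almost surely. It remains to justify an integration by parts.

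Fix $i$ and distinct values of $Z_h$, $h\neq i$, and regard $F_i$ as a function $F$ of $z=Z_i\in(0,\infty)$. For each $z$ at most one pair of observations is tied, so at most two of the $W_j$ vanish. Thus $C>0$ and $F$ is continuous. By \eqref{Cpos},
\[
n^2C\geqslant(Z_{\max}-Z_{\min})(L_{\max}-L_{\min}),
\]
while $|\ov ZL_i-\ov{ZL}|\leqslant Z_{\max}(L_{\max}-L_{\min})$. If $\Delta$ is the range of $\{\log Z_h:h\neq i\}$, it follows that
\[
|F(z)|\leqslant{n\over1-Z_{\min}/Z_{\max}}\leqslant{n\over1-e^{-\Delta}}\leqslant n\left(1+{1\over\Delta}\right)\equiv H .
\]
The density of $\log Z$ is bounded, so $\mathbb P(\Delta\leqslant t)=O(t^{n-2})$. Since $n\geqslant4$, we get $\E(H)<\infty$.

The function $F_i$ is definable in the real field with exponentiation, which is o-minimal \citep{Wilkie}. By cell decomposition \citep[Chapters 3 and 7]{vdD}, there is an integer $N$ depending only on $n$ such that $(0,\infty)$ splits into at most $N$ intervals, in the interior of each of which $F$ is monotone and continuously differentiable. So $F$ is locally absolutely continuous and $\int_0^\infty|F'|\,\dd z\leqslant2NH$.

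Let $p$ be the density of $Z$. The function $zp(z)$ is bounded, vanishes at $0$ and $\infty$, and has derivative $(\mu-\lambda z)p(z)$. Therefore
\[
\int_0^\infty|zF'|\,p\,\dd z\leqslant2NH\sup_z zp(z),\qquad
\int_0^\infty zF'p\,\dd z=-\int_0^\infty(\mu-\lambda z)Fp\,\dd z .
\]
Integrating over the other observations shows that $\partial_iF_i$ is integrable, with mean $-\E[(\mu-\lambda Z_i)F_i]$. Sum over $i$ and use \eqref{sumF}.
\end{proof}

\begin{remark}
The condition $n\geqslant4$ cannot be weakened, since no unbiased estimator of $\mu$ exists for $n\leqslant3$ \citep[Theorem 2.1]{Papadatos}.
\end{remark}

\section{Large sample properties}\label{sec4}

We write $\xi_n=O_*(r_n)$ if $\limsup_n\E|\xi_n/r_n|^p<\infty$ for every $p\geqslant1$. By the inequalities of Minkowski and H\"older, this symbol obeys the usual rules for sums and products. Proposition \ref{prop-mom} allows us to apply Lemma \ref{lem-double} of the Appendix to $\ov L$ and $\ov{ZL}$. With Propositions \ref{prop-rep} and \ref{prop-G}, it gives
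\begin{align}\label{lim}
\big(\ov Z,\ \ov L,\ \ov{ZL},\ C\big)=\left({1\over\sigma},\ -c\mu\psi^{(1)}(\mu),\ -{c\over\sigma},\ C_0\right)+O_*(n^{-1/2}),
\qquad C_0={c\mu I(\mu)\over\sigma}>0 .
\end{align}

\begin{lemma}\label{lem-C}
We have $1/C=1/C_0+O_*(n^{-1/2})$.
\end{lemma}
\begin{proof}
By \eqref{lim}, it is enough to show that $1/C=O_*(1)$. The mean value theorem gives
\[
\xi\equiv(Z_5-Z_6)[k(Z_5,B_1)-k(Z_6,B_1)]\geqslant{W_1D_1(Z_5-Z_6)^2\over(Z_5+Z_6+D_1)^2}.
\]
The right side is moderate, so $\E(\xi^{-\varepsilon})<\infty$ for some $\varepsilon>0$. If $n\geqslant6q$, the last sum in \eqref{Cpos} contains $q$ independent copies $\xi_1,\ldots,\xi_q$ of $\xi$. Hence $C\geqslant n^{-3}(\xi_1\cdots\xi_q)^{1/q}$ and $\E(C^{-q\varepsilon})=O(n^{3q\varepsilon})$. So every negative moment of $C$ is eventually finite and grows at most polynomially. By \eqref{lim} and Markov's inequality, $\mathbb P(C<C_0/2)$ decays faster than any power of $n$. The claim follows from
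\[
\E(C^{-p})\leqslant(2/C_0)^p+\big[\E(C^{-2p})\,\mathbb P(C<C_0/2)\big]^{1/2}.\qedhere
\]
\end{proof}

Let $S_i=\log(\lambda Z_i)-\psi^{(0)}(\mu)+1-\sigma Z_i$ be the score for $\mu$ in \eqref{pdf}. It has variance $I(\mu)$ and is uncorrelated with the score $\mu(1/\sigma-Z_i)$ for $\sigma$. The Cram\'er--Rao bound for $\mu$ is thus $1/[nI(\mu)]$.

\begin{theorem}\label{thm-eff}
For every generator $T_1$ and all $\mu,\sigma>0$,
\begin{align}\label{expansion}
\widehat\mu=\mu+{\ov S\over I(\mu)}+O_*(n^{-1}),\qquad\widehat\mu^*=\mu+{\ov S\over I(\mu)}+O_*(n^{-1}).
\end{align}
In particular, $(\widehat\mu,\widehat\sigma)$ and $(\widehat\mu^*,\widehat\sigma)$ are asymptotically normal with the covariance matrix $n^{-1}{\rm diag}(1/I(\mu),\sigma^2/\mu)$ of the ML estimator. Moreover,
\[
{\rm Var}(\widehat\mu^*)={1\over nI(\mu)}+O(n^{-2}).
\]
\end{theorem}
\begin{proof}
With $\chi(z,b)=W\mathcal Ag_D(z)$, put
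\[
\Xi=\ov M+\mu\ov L-\lambda\ov{ZL}={1\over n^2}\sum_{i,j}\chi(Z_i,B_j).
\]
By \eqref{stein}, $\E[\chi(Z,b)]=0$ for each $b$. By Propositions \ref{prop-rep} and \ref{prop-G}, $\E[\chi(z,B_1)]=c\mu[\log(\lambda z)-\psi^{(0)}(\mu)]$ for each $z$. Lemma \ref{lem-double} then gives
\[
\Xi=c\mu\big[\,\ov{\log(\lambda Z)}-\psi^{(0)}(\mu)\big]+O_*(n^{-1}).
\]
Both $\Xi$ and $\lambda\ov Z-\mu$ are $O_*(n^{-1/2})$. From \eqref{est} and \eqref{lim},
\[
C(\widehat\mu-\mu)=\ov Z\,\Xi+(\lambda\ov Z-\mu)\,\ov{ZL}={c\mu\over\sigma}\,\ov S+O_*(n^{-1}).
\]
Lemma \ref{lem-C} now yields the expansion of $\widehat\mu$. By Proposition \ref{prop-mom}, each moment of $P_i$, $Q_i$ and $\ov ZL_i-\ov{ZL}$ is bounded uniformly in $i$ and $n$. Hence $\widehat\mu^*-\widehat\mu=O_*(n^{-1})$, which proves \eqref{expansion}. Asymptotic normality follows from the central limit theorem and the delta method.

In an exponential family, the mean of a statistic that is integrable for all parameter values can be differentiated under the integral sign \citep[Theorem 2.7.1]{LR}. Theorem \ref{thm-unb} therefore gives ${\rm Cov}(\widehat\mu^*,n\ov S)=1$. So the remainder in the second expansion of \eqref{expansion} is uncorrelated with $\ov S$, and its variance is $O(n^{-2})$.
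\end{proof}

\begin{remark}
The observations must be listed in the order of sampling, or in random order, and not sorted. Averaging $\widehat\mu^*$ over reorderings chosen independently of the data preserves both theorems. The formulas take $O(n^2)$ operations. No claim is made that they are faster than Newton's method, and their variance in small samples is not studied here.
\end{remark}

\section{Estimators based on single sums}\label{sec5}

Let now $X_1,\ldots,X_n$ be a sample from any exponential family $\exp\{\theta^\top T(x)-A(\theta)\}$, relative to a $\sigma$-finite measure on a space $\mathcal X$, with $\theta$ in an open set $\Theta\subset\R^d$. The mean map $m=\nabla A$ is analytic. We assume that the information matrix $\Sigma=\nabla^2A$ is invertible. An estimator is \emph{efficient at $\theta$} if it is asymptotically equivalent there to the ML estimator, that is,
\[
\widehat\theta-\theta=\Sigma(\theta)^{-1}[\,\ov T-m(\theta)]+o_P(n^{-1/2}).
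\]

Let $\mathscr C$ be a class of real analytic functions on open subsets of Euclidean spaces. We require that it contain the polynomials and be closed under restriction, sums, products, partial derivatives and affine substitutions. One example is the class of elementary functions. A much larger one is the class $\mathscr D$ of \emph{differentially algebraic} functions. These are the analytic $F$ such that, on each component of the domain, $F$ and all its partial derivatives generate a field of finite transcendence degree over $\R$. Algebraic relations survive substitution, so the functions $(\partial^\alpha F)\circ u$ also generate such a field, for any analytic map $u$ on a connected open set. By the chain rule, $\mathscr D$ is therefore closed under composition and under solving nonsingular systems of equations. It contains the elementary functions, the error function, Lambert's function and the Bessel functions of fixed order.

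Fix integers $r\geqslant1$ and $q\geqslant d$, an open set $O\subset\R^q$ and a map $\Psi:\mathcal X^r\times O\to\R^q$. We assume that $\Psi(x;\eta)$ is measurable in $x$ and that, for each $x$, its components belong to $\mathscr C$ as functions of $\eta$. Let $\widehat\eta=(\widehat\theta,\widehat s\,)$, where $\widehat s$ is an auxiliary statistic. We call $\widehat\theta$ a \emph{single-sum estimator of class $\mathscr C$} on $E\subset\Theta$ if the following usual conditions hold under each $\theta\in E$.
\begin{enumerate}
\item[(S1)] $\widehat\eta$ converges in probability to a point $\eta_\theta=(\theta,s_\theta)\in O$, and
\[
{1\over n}\sum_{j=1}^n\Psi(X_j,\ldots,X_{j+r-1};\widehat\eta\,)=o_P(n^{-1/2}),
\]
with indices modulo $n$.
\item[(S2)] $\Psi(X_1,\ldots,X_r;\eta_\theta)$ has mean zero and finite variance. The derivative $\partial_\eta\Psi$ has an integrable bound near $\eta_\theta$, and its mean $J_\theta$ at $\eta_\theta$ is invertible.
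\end{enumerate}
A function $H(\ov{g(X)})$ of sample means, with $H$ of class $\mathscr C$, corresponds to $\Psi=(\theta-H(s),g(x)-s)$. This covers the estimators of \cite{YC} and \cite{VNS}. Stacking equations covers estimators with finitely many steps. The roots need not be explicit, the dependence on $x$ is arbitrary, and (S1) leaves room for any bias correction of order $o_P(n^{-1/2})$.

\begin{theorem}\label{thm-single}
The following are equivalent.
\begin{enumerate}
\item[(a)] On some Borel set $E$ of positive Lebesgue measure, there is a single-sum estimator of class $\mathscr C$ that is efficient at every point.
\item[(b)] On some ball in $\Theta$, the mean map is implicitly defined in $\mathscr C$. That is, there are an analytic map $u(\theta)$ and a map $F(\theta,t,u)$ with components in $\mathscr C$ such that $F=0$ and $\partial F/\partial(t,u)$ is invertible at the points $(\theta,m(\theta),u(\theta))$.
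\end{enumerate}
If (b) holds, the ML estimator is itself a single-sum estimator of class $\mathscr C$ on that ball.
\end{theorem}
\begin{proof}
Assume (b). Take $\eta=(\theta,t,u)$ and $\Psi=(T(x)-t,F(\theta,t,u))$. With probability tending to one, $(\widehat\theta_{\rm ML},\ov T,u(\widehat\theta_{\rm ML}))$ is an exact root. A null vector $(\dot\theta,\dot t,\dot u)$ of $J_\theta$ satisfies $\dot t=0$ and $(\dot t,\dot u)=(\Sigma(\theta)\dot\theta,u'(\theta)\dot\theta)$, so it is zero. This proves (a) and the last assertion. Now assume (a).

\emph{Step 1: efficiency forces an exact identity.} Fix $\theta\in E$. By (S1), (S2), Taylor's formula and the law of large numbers,
\[
\widehat\eta-\eta_\theta=-J_\theta^{-1}{1\over n}\sum_j\Psi(X_j,\ldots,X_{j+r-1};\eta_\theta)+o_P(n^{-1/2}).
\]
Define the $d\times q$ matrix $a_\theta=-[\,\Sigma(\theta)\ \ 0\,]J_\theta^{-1}$ and the centred vectors
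\[
e_j=a_\theta\Psi(X_j,\ldots,X_{j+r-1};\eta_\theta)-T(X_j)+m(\theta).
\]
Efficiency says that $n^{-1/2}\sum_je_j\to0$ in probability. For $n\geqslant2r$, the covariance matrix of this cyclic sum does not depend on $n$. By the central limit theorem for finitely dependent sequences \citep{HR}, it is also the covariance matrix of the normal limit. So it is zero, and for $n=2r$ the sum vanishes almost surely.

For $x\in\mathcal X^{2r}$ and $w=(\eta,a,t)\in\Omega=O\times\R^{d\times q}\times\R^d$, put
\[
\rho_x(w)={1\over2r}\sum_{j=1}^{2r}\big[a\Psi(x_j,\ldots,x_{j+r-1};\eta)-T(x_j)+t\big],
\]
with indices modulo $2r$. Let $w_\theta=(\eta_\theta,a_\theta,m(\theta))$ and $X=(X_1,\ldots,X_{2r})$. Writing $\dd$ for the differential in $w$, and using that $\Psi$ has mean zero, we have
\begin{align}\label{ident}
\rho_X(w_\theta)=0\ \text{ a.s.},\qquad
\E_\theta[\dd\rho_X(w_\theta)]=a_\theta J_\theta\,\dd\eta+\dd t=\dd t-\Sigma(\theta)\,\dd\theta .
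\end{align}

\emph{Step 2: countably many $x$ suffice.} Draw independent copies $x^1,x^2,\ldots$ of $X$ under one fixed member of the family. Independent copies of a random matrix almost surely span the smallest linear space that carries its law, and that space contains its mean. All members of the family have the same null sets. Hence, by \eqref{ident}, for each $\theta\in E$ we have almost surely
\begin{align}\label{span}
\rho_{x^i}(w_\theta)=0\ \text{ for all } i,\qquad
\dd t-\Sigma(\theta)\,\dd\theta\in{\rm span}\{\dd\rho_{x^i}(w_\theta):i\geqslant1\}.
\end{align}
The map $\theta\mapsto w_\theta$ is Borel, because $\arctan\eta_\theta=\lim_n\E_\theta(\arctan\widehat\eta\,)$ coordinatewise and $J_\theta$ is the integral of a jointly measurable function. By Fubini's theorem we can fix one sequence $(x^i)$ such that \eqref{span} holds for all $\theta$ in a set $E'$ of positive measure.

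\emph{Step 3: the graph of $m$ is implicitly defined.} Let $\mathcal R$ be the ring generated by the coordinates of $\Omega$, the components of the $\rho_{x^i}$, and all their partial derivatives. It is countable and contained in $\mathscr C$. For $\theta\in E'$, Lemma \ref{lem-ring} gives $F_1,\ldots,F_l\in\mathcal R$ such that the manifold
\[
\mathcal V=\{w: F_1(w)=\cdots=F_l(w)=0,\ \ \dd F_1(w),\ldots,\dd F_l(w)\text{ independent}\}
\]
contains $w_\theta$, and every element of $\mathcal R$ that vanishes at $w_\theta$ vanishes on $\mathcal V$ near $w_\theta$.

This applies to the minors of the Jacobian matrix of $(F_1,\ldots,F_l,\theta,t)$. So the projection $\pi(w)=(\theta,t)$ has constant rank on $\mathcal V$ near $w_\theta$. It also applies to the $\rho_{x^i}$. So, by \eqref{span}, $\dd t=\Sigma(\theta)\dd\theta$ on the tangent space of $\mathcal V$ at $w_\theta$. By the rank theorem, $w_\theta$ has an open neighbourhood $\mathcal V_\theta$ in $\mathcal V$ such that $\pi(\mathcal V_\theta)$ is the graph of an analytic map over a connected submanifold of $\Theta$.

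There are countably many possible $\mathcal V$, and each is second countable. Hence countably many of the sets $\mathcal V_\theta$ cover all the points $w_\theta$, $\theta\in E'$. One of them, say $\mathcal V_{\theta_1}$, contains $w_\theta$ for a set of $\theta$ that is not null. The corresponding submanifold of $\Theta$ must then be open. The corresponding analytic map agrees with $m$ on a set that is not null, and so it equals $m$. Thus $t=m(\theta)$ on $\mathcal V_{\theta_1}$, and $\dd F_1,\ldots,\dd F_l$ and the $d$ components of $\dd\theta$ are independent at $w_{\theta_1}$.

Complete these differentials to a basis with differentials of coordinates. Add to $F_1=\cdots=F_l=0$ the equations that fix those coordinates at their values in $w_{\theta_1}$. The resulting system has invertible Jacobian in $(t,u)$, where $u=(s,a)$. Its solution for $\theta$ near $\theta_1$ lies in $\mathcal V_{\theta_1}$, and so has $t=m(\theta)$. This is (b).
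\end{proof}

\begin{corollary}\label{cor-single}
In the family \eqref{pdf}, whatever the generator, no single-sum estimator of class $\mathscr D$ is efficient on a parameter set of positive measure. The same holds in the beta and Dirichlet families.
\end{corollary}
\begin{proof}
Otherwise Theorem \ref{thm-single} and the closure properties of $\mathscr D$ show that the components of $m$ belong to $\mathscr D$ on a ball. In \eqref{pdf}, take $\theta=(\mu,\lambda)$ and $T=(\log T_1,-T_1)$, so that $m_1=\psi^{(0)}(\mu)-\log\lambda$. In the beta and Dirichlet families, $m_1=\psi^{(0)}(\theta_1)-\psi^{(0)}(\sum_j\theta_j)$. Restricting to a line on which $\lambda$, respectively $\sum_j\theta_j$, is constant, we find that $\psi^{(0)}\in\mathscr D$ on an interval. Since $\Gamma'=\psi^{(0)}\Gamma$, also $\Gamma\in\mathscr D$. This contradicts the theorem of \cite{Holder} that $\Gamma$ satisfies no nontrivial polynomial differential equation.
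\end{proof}

\begin{remark}
The corollary also excludes efficiency for $\mu$ alone. Given a system that estimates $\mu$ efficiently, add the unknown $\lambda$ and the estimating function $\lambda T_1(x)-\mu$. The enlarged system satisfies (S1) and (S2). It is efficient for $(\mu,\lambda)$, because the added equation is a likelihood equation.
\end{remark}

\section{Estimators based on double sums}\label{sec6}

The formulas of Section \ref{sec3} depend on the algebra of gamma variables, but efficiency through double sums does not. Consider Lebesgue densities
\[
f(x;\theta)=\exp\{\theta^\top T(x)+\ell(x)-A(\theta)\},\quad x\in\R^\nu,
\]
with $T$ and $\ell$ smooth and $\Sigma$ invertible. Put $\Lambda=1+|x|+|T|+\sum_{1\leqslant|\alpha|\leqslant\nu+1}(|\partial^\alpha T|+|\partial^\alpha\ell|)$, and assume that
\begin{align}\label{tails}
\int\Lambda^p\,(f^{1/4}+f)\,\dd x<\infty\quad\text{for all }p\geqslant1,\ \theta\in\Theta .
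\end{align}
This holds for the beta and Dirichlet families in log-ratio coordinates, where $\Lambda$ grows linearly and $f$ decays exponentially.

Let $T'$ be the Jacobian matrix of $T$. The score matching estimator of \cite{Hyv} is
\[
\widetilde\theta=-\big(\,\ov{T'T'^\top}\,\big)^{-1}\ \ov{\Delta T+T'\nabla\ell},
\]
where $\Delta$ is now the Laplacian. It is $\sqrt n$-consistent, because $\Delta T+T'\nabla\log f$ has mean zero under \eqref{tails} and $\E(T'T'^\top)$ is invertible. Put $v_\theta=\exp\{(\theta^\top T+\ell)/2\}$, which does not involve $A$. For $\phi$ an affine function of $T$, define
\begin{gather*}
\mathcal Q_j={1\over2}\Big[\,|x_j-y_j|\,\partial_{x_j}\partial_{y_j}+{\rm sgn}(x_j-y_j)(\partial_{y_j}-\partial_{x_j})\Big],\\
\kappa^\phi_\theta(x,y)={\mathcal Q_1\cdots\mathcal Q_\nu[\phi(x)v_\theta(x)v_\theta(y)]\over v_\theta(x)^2\,v_\theta(y)^2},\qquad
U^\phi(\theta)={1\over n(n-1)}\sum_{i\neq j}\kappa^\phi_\theta(X_i,X_j).
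\end{gather*}
This kernel has no bandwidth. It plays the part that coincidences $X_i=X_j$ play in discrete models, where \cite{TK} obtain efficiency from empirical frequencies.

\begin{theorem}\label{thm-pair}
Assume \eqref{tails}, and let $\widehat\Sigma$ be the sample covariance matrix of $T$. Then
\[
\widehat\theta=\widetilde\theta+\widehat\Sigma^{-1}\left[{U^T(\widetilde\theta)\over U^1(\widetilde\theta)}-\ov T\right]
\]
is efficient at every $\theta\in\Theta$.
\end{theorem}
\begin{proof}
Let $H(x,y)$ be smooth with compact support in $y$. Integration by parts gives
\[
\int|x_j-y_j|\,\partial_{x_j}\partial_{y_j}H\,\dd y_j=\int{\rm sgn}(x_j-y_j)\,\partial_{x_j}H\,\dd y_j,\qquad
\int{\rm sgn}(x_j-y_j)\,\partial_{y_j}H\,\dd y_j=2H|_{y_j=x_j}.
\]
So $\int\mathcal Q_jH\,\dd y_j=H|_{y_j=x_j}$. The operators act on different variables, hence $\int\mathcal Q_1\cdots\mathcal Q_\nu H\,\dd y=H(x,x)$. By symmetry the same holds with $x$ and $y$ exchanged. By \eqref{tails}, a smooth cutoff extends both identities to $H=\phi(x)v_\theta(x)v_\theta(y)$. Therefore
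\begin{align}\label{proj}
\E_\theta[\kappa_\theta^\phi(x,X_1)]=\E_\theta[\kappa_\theta^\phi(X_1,x)]=e^{-A(\theta)}\phi(x).
\end{align}
For some $p$, and locally uniformly in $\theta$,
\begin{align}\label{kbound}
|\kappa_\theta^\phi|+|\partial_\theta\kappa_\theta^\phi|\leqslant{\rm const}\cdot{\Lambda(x)^p\Lambda(y)^p\over v_\theta(x)v_\theta(y)} .
\end{align}
Hence $\E_\theta|\kappa_\theta^\phi(X_1,X_2)|^{3/2}<\infty$, by \eqref{tails}.

Fix the true value $\theta$ and take $\phi=T-m(\theta)$. By \eqref{proj}, the kernel
\[
\zeta(x,y)=\kappa^\phi_\theta(x,y)+\kappa^\phi_\theta(y,x)-2e^{-A(\theta)}[\phi(x)+\phi(y)]
\]
has mean zero in each variable. Real martingale differences satisfy $\E|\sum\xi_j|^{3/2}\leqslant2\sum\E|\xi_j|^{3/2}$ \citep{vBE}. Apply this coordinatewise to the sum over $j$, and then conditionally on $X_j$ to the sum over $i$. We get $\E|\sum_j\sum_{i<j}\zeta(X_i,X_j)|^{3/2}=O(n^2)$, and so
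\begin{align}\label{Uexp}
U^\phi(\theta)=2e^{-A(\theta)}\,\ov\phi+O_P(n^{-2/3}).
\end{align}

Next, $f(\cdot\,;\theta)/v_{\theta'}=e^{-A(\theta)}v_{2\theta-\theta'}$, and the maximum of $v_{\theta'}(x)$ over a cube of values $\theta'$ is attained at a vertex. With \eqref{tails} and \eqref{kbound}, this gives an integrable bound for $\kappa_{\theta'}$ and $\partial_{\theta'}\kappa_{\theta'}$ near $\theta$. It also lets us differentiate the identity $\E_{\theta'}(\kappa^\phi_{\theta'})=e^{-A(\theta')}[m(\theta')-m(\theta)]$ at $\theta'=\theta$, with $\phi$ held fixed. Using \eqref{proj}, we find
\[
\E_\theta(\partial_\theta\kappa^\phi_\theta)+2e^{-A(\theta)}\Sigma(\theta)=e^{-A(\theta)}\Sigma(\theta).
\]
By Taylor's formula, \eqref{Uexp} and the law of large numbers for $U$-statistics,
\[
U^\phi(\widetilde\theta)=e^{-A(\theta)}\big[2\ov\phi-\Sigma(\theta)(\widetilde\theta-\theta)\big]+o_P(n^{-1/2}),\qquad U^1(\widetilde\theta)=e^{-A(\theta)}+o_P(1).
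\]
Since $U^T/U^1-\ov T=U^\phi/U^1-\ov\phi$ and $\widehat\Sigma\to\Sigma(\theta)$, it follows that $\widehat\theta=\theta+\Sigma(\theta)^{-1}\ov\phi+o_P(n^{-1/2})$.
\end{proof}

\begin{remark}
If $T$ and $\ell$ are elementary, the formula for $\widehat\theta$ uses only elementary functions and signs. So the beta and Dirichlet families, like \eqref{pdf}, have efficient closed-form estimators with double sums and none with single sums.
\end{remark}

\appendix
\section{Some technical results}

\begin{lemma}\label{lem-double}
Let $B_j=(Z_j,\ldots,Z_{j+3})$, with indices modulo $n\geqslant5$. Suppose that $\chi(Z_i,B_1)$ has moments of all orders for $i=1,\ldots,5$. Put $\chi_1(z)=\E[\chi(z,B_1)]$, $\chi_2(b)=\E[\chi(Z,b)]$ and $\chi_0=\E[\chi(Z_5,B_1)]$. Then
\[
{1\over n^2}\sum_{i,j}\chi(Z_i,B_j)={1\over n}\sum_i\chi_1(Z_i)+{1\over n}\sum_j\chi_2(B_j)-\chi_0+O_*(n^{-1})=\chi_0+O_*(n^{-1/2}).
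\]
\end{lemma}
\begin{proof}
Let $\widetilde\chi=\chi-\chi_1-\chi_2+\chi_0$, and expand the $2q$th moment of $\sum_{i,j}\widetilde\chi(Z_i,B_j)$. Each term has $4q$ indices, and the terms are uniformly bounded by H\"older's inequality. If one index is at cyclic distance more than 3 from all the others, its observation or block is independent of the rest, and integrating it out gives zero. Otherwise, join indices at distance at most 3. The resulting graph has no isolated vertex, so it has at most $2q$ components, and there are $O(n^{2q})$ such terms. Thus $\sum_{i,j}\widetilde\chi(Z_i,B_j)=O_*(n)$. The same count with $2q$ indices shows that the centred single sums are $O_*(n^{1/2})$.
\end{proof}

The next lemma is a form of the desingularization argument of \cite{Wilkie}.

\begin{lemma}\label{lem-ring}
Let $\mathcal R$ be a ring of analytic functions on an open set $\Omega\subset\R^N$, closed under partial derivatives, and let $w\in\Omega$. Choose $F_1,\ldots,F_l\in\mathcal R$ that vanish at $w$ and have independent differentials there, with $l$ maximal. Then every $H\in\mathcal R$ with $H(w)=0$ vanishes near $w$ on $\mathcal V=\{F_1=\cdots=F_l=0\}$.
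\end{lemma}
\begin{proof}
Order the coordinates so that $\delta=\det\partial(F_1,\ldots,F_l)/\partial(w_1,\ldots,w_l)$ is nonzero at $w$. Then $w_{l+1},\ldots,w_N$ are analytic coordinates on $\mathcal V$ near $w$. For $j>l$,
\[
{\partial(H|_{\mathcal V})\over\partial w_j}={H_j\over\delta},\qquad
H_j=\det{\partial(F_1,\ldots,F_l,H)\over\partial(w_1,\ldots,w_l,w_j)}\in\mathcal R .
\]
If $H(w)=0$, the maximality of $l$ gives $H_j(w)=0$. Suppose the claim fails, and choose a counterexample $H$ whose restriction to $\mathcal V$ has the least order of vanishing at $w$. This order is positive, and it is finite by analyticity. Then some $H_j$ is a counterexample of smaller order, which is a contradiction.
\end{proof}

\end{document}
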